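# Convex Penalties for Arbitrary Structured Sparsity: Restricted Isometry Guarantees and Their Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we show that every finite union of subspaces of a Euclidean space has a convex penalty that recovers all of its elements under a restricted isometry condition, and we study the order of the condition that convexity requires. Given $N$ subspaces of dimension at most $d$, in arbitrary position, we prove that there is a norm, independent of the measurements, that gives exact and stable recovery for every measurement operator which is well conditioned on sums of $O(d+\log N)$ of the subspaces. Under the same condition, the iterative projection algorithm with continuation approaches the signal geometrically, down to the noise level. The order $\log N$ is necessary in the worst case, already for lines. For $s$-sparse signals in an arbitrary dictionary of $M$ atoms, restricted isometry on combinations of $O(s^2\log(eM/s))$ atoms suffices. For infinitely many $s$ we construct dictionaries for which every convex penalty chosen independently of the measurements needs this order, up to a power of $\log s$, while a non convex decoder needs only order $2s$. The norm is obtained by an existence argument, and we do not bound the cost of its projection.

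## 1 Introduction

In this paper we ask which sparsity structures can be enforced by a convex one-homogeneous penalty, and at what cost.

Rosasco, Mosci, Santoro, Verri and Villa [19] observed that many structured sparsity methods share one algorithm. A gradient step on the data term is followed by subtracting the projection onto a convex set, and only this set depends on the penalty. For the data term $\|\Psi f-y\|^2$, they obtain the contraction factor $(a-b)/(a+b)$, where $a$ and $b$ are the largest and smallest eigenvalues of $\Psi^T\Psi$. With fewer samples than unknowns $b=0$, and they restore contraction by adding a strictly convex term. The sparsity structure plays no role in this rate. One may hope that, for any given structure, a well chosen penalty lets us replace $a$ and $b$ by eigenvalues restricted to structured vectors.

For ordinary sparsity, guarantees of this kind come from the restricted isometry property [8] and the related convergence theory [1, 23]. For arbitrary unions of subspaces they are known for non convex methods that project onto the model [6]; see also [4, 10]. The convex theory is less complete. In a redundant dictionary, the guarantees for $\ell_1$ synthesis in [18] need a well conditioned dictionary, and those for $\ell_1$ analysis in [7] need compressible analysis coefficients. The general results in [9, 16, 17, 21] evaluate a given penalty through its descent cones or subdifferentials, but do not say that a good penalty exists. The closest work is that of Traonmilin, Gribonval and Vaiter [22], who ask for the best convex regularizer of a model in terms of restricted isometry guarantees. They treat sparse vectors and low rank matrices, and two further models within restricted families of penalties.

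We prove three things.

- Every union of $N$ subspaces of dimension at most $d$ has a norm for which the hope above is realized. The eigenvalues are restricted to sums of $O(\varepsilon^{-3}(d+\log N))$ subspaces, and the rate is $(1+\varepsilon)^2(a-b)/(a+b)$, provided this number is less than one. The guarantee is deterministic, holds for all signals at once, and does not depend on the angles between the subspaces.
- For penalties chosen independently of $\Psi$, the increase in order is unavoidable. Some unions of $N$ lines need order $\log N$. Some dictionaries need order $s^2\log M$, up to a power of $\log s$. In particular, no choice of convex penalties gives a guarantee of order $s(\log M)^{O(1)}$ for all dictionaries.
- Sums of Hilbertian norms, the class for which [19] computes the projection, are not sufficient. For some unions of lines they need an exponentially larger order than general norms.

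To our knowledge, neither the general upper bound nor these lower bounds were known. The proofs use semi-discrete optimal transport [3], Talagrand's transport inequality [20], a regularized form of Lewis weights [14], an identity from determinantal sampling [15], and the expanders of Guruswami, Umans and Vadhan [12].

Section 2 describes the setting, the algorithm and the penalty. Section 3 contains the lower bounds, Section 4 gives examples, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Iterative Projections for an Arbitrary Model

We first state the recovery theorem. We then reduce it to one inequality for the penalty, and explain how to obtain a penalty satisfying this inequality.

### 2.1 Setting

Let $\mathcal H$ be a Euclidean space of finite dimension $n\ge1$. A *model* is a set $\Sigma\subset\mathcal H$ that is closed under multiplication by real scalars and spans $\mathcal H$. The last requirement can always be met by shrinking $\mathcal H$. We write $\Sigma_t$ for the set of sums of $t$ elements of $\Sigma$, and define the pair of dual norms

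$$
\|z\|_{(t)}=\inf\Big\{\sum_i\|z_i\|:\ z=\sum_i z_i,\ z_i\in\Sigma_t\Big\},\qquad
\|u\|_{(t)}^*=\sup_{z\in\Sigma_t,\ \|z\|\le1}\langle u,z\rangle .
$$

We have $\|z\|\le\|z\|_{(t)}$, with equality on $\Sigma_t$. Throughout, $\xi$ is a standard Gaussian vector in $\mathcal H$, and $\log$ is the natural logarithm.

**Data term.** We observe $y=\Psi\theta+\eta$, where $\theta\in\Sigma$, $\Psi$ is linear and $\eta$ is an arbitrary error. For $0<b\le a$, we say that $\Psi$ satisfies the *restricted isometry condition of order $t$* if

$$
b\|z\|^2\le\|\Psi z\|^2\le a\|z\|^2\qquad\text{for all }z\in\Sigma_t. \tag{1}
$$

Under the condition of order $2$, minimizing $\|\Psi f-y\|$ over the non convex set $\Sigma$ gives error at most $2\|\eta\|/\sqrt b$.

**Penalty term.** For a norm $J$ we set $K=\partial J(0)$ and

$$
\mathcal E_\tau(f)=\|\Psi f-y\|^2+2\tau J(f).
$$

If $\pi_C$ denotes the projection onto $C$, the proximity operator of $\tau J$ is $I-\pi_{\tau K}$. We say that a convex function $R:\mathcal H\to\mathbb R\cup\{+\infty\}$ *recovers $\Sigma$ from $\Psi$* if every $\theta\in\Sigma$ is the unique minimizer of $R$ on $\{f:\Psi f=\Psi\theta\}$.

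### 2.2 Algorithm

We use the iteration and the step-size of [19], without a strictly convex perturbation. The regularization parameter decreases as in the continuation strategy of [13], with one step for each value.

> **Algorithm 1** Iterative projection with continuation
>
> **Require:** $\sigma>0$, $\tau\ge0$, $B\ge0$, $0\le\rho<1$
>
> **Initialize:** $f^0=0$
>
> **for** $p=1,2,\dots$ set $\tau_p=\tau+2\sigma B\rho^p$ and
>
> $$f^p=\big(I-\pi_{\frac{\tau_p}{\sigma}K}\big)\Big(f^{p-1}+\frac1\sigma\Psi^T(y-\Psi f^{p-1})\Big)$$

**Theorem 1** *Let the model $\Sigma$ be a union of $N$ subspaces of dimension at most $d$. Let $0<\varepsilon\le2/5$ and*

$$
r=\big\lceil 9600\,\varepsilon^{-3}(d+\log 2N)\big\rceil .
$$

*There is a norm $J$, depending only on $\Sigma$ and $\varepsilon$, with the following property. Suppose that $\Psi$ satisfies (1) with $t=2r$, and that*

$$
\rho:=(1+\varepsilon)^2\,\frac{a-b}{a+b}<1 .
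$$

*Set $\sigma=(a+b)/2$. Let $\theta\in\Sigma$, $y=\Psi\theta+\eta$, $B\ge\|\theta\|$ and $\tau\ge 2\|\Psi^T\eta\|_{(r)}^*/(1-\rho)$. Then:*

1. *$J$ recovers $\Sigma$ from $\Psi$.*
2. *If $\tau>0$, every minimizer $f^*$ of $\mathcal E_\tau$ satisfies $\|f^*-\theta\|\le\dfrac{\tau}{\sigma(1-\sqrt\rho)^2}$.*
3. *The iterates of Algorithm 1 satisfy $\|f^p-\theta\|\le 2B\rho^p+\tau/\sigma$ for every $p\geq 1$.*

Since $\|\Psi^T\eta\|^*_{(r)}\le\sqrt a\,\|\eta\|$, the parameter $\tau$ can be taken proportional to the noise level. Without noise we can take $\tau=0$, and the iterates converge geometrically to $\theta$. Any fixed ratio $a/b$ is allowed once $\varepsilon$ is small enough. We have not tried to optimize the numerical constant.

### 2.3 A Cone Inequality

All that we need from the penalty is the inequality

$$
\|z\|_{(r)}\le(1+\varepsilon)\|z\|+J(\theta+z)-J(\theta)\qquad\text{for all }\theta\in\Sigma,\ z\in\mathcal H. \tag{2}
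$$

It plays the role of the cone condition for the $\ell_1$ norm. A perturbation that does not increase the penalty must be an average of vectors in $\Sigma_r$ that are hardly longer than itself.

**Proposition 1** *Let $\Sigma$ be any model and $0<\varepsilon\le2/5$. If a norm $J$ satisfies (2) for some $r$, then it has the property stated in Theorem 1 with that $r$.*

### 2.4 Constructing the Penalty

For a convex function $R$, set

$$
\mathcal D(R,\theta)=\mathbb E\operatorname{dist}^2(\xi,\partial R(\theta)).
$$

This is the worst case normalized risk of proximal denoising at the single point $\theta$ [16]. A bound on it gives a probabilistic statement about one signal at a time. The next theorem turns such bounds into the deterministic and uniform statement (2). It applies to every model, not only to finite unions of subspaces.

**Theorem 2** *Let $\Sigma$ be a model, $k\ge1$, and let $J_0$ be a norm with $\mathcal D(J_0,\theta)\le k$ for all $\theta\in\Sigma$. For $0<\varepsilon\le 2/5$, the norm*

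$$
J(f)=\frac{\varepsilon}{2\sqrt{k(1-\varepsilon/2)}}\ \inf\Big\{\sum_iJ_0(f_i):\ f=\sum_if_i,\ f_i\in\Sigma\Big\} \tag{3}
$$

*satisfies (2) with $r=\lceil2400\,k/\varepsilon^3\rceil$.*

Passing to a norm generated by the model is known to shrink descent cones [21, 22]. Theorem 2 shows that it also makes their elements approximately sparse. For a finite union of subspaces, (3) has the form of a multiple kernel penalty, with a possibly non Hilbertian norm on each subspace.

The following auxiliary statement supplies $J_0$.

**Proposition 2** *If the model $\Sigma$ is a union of $N$ subspaces of dimension at most $d$, there is a norm $J_0$ with $\mathcal D(J_0,\theta)\le4(d+\log2N)$ for all $\theta\in\Sigma$.*

Theorem 1 follows by combining Proposition 2, Theorem 2 and Proposition 1.

## 3 Some Limits of Convex Penalties

In this section, as in Theorem 1 and in [22], the penalty may depend on the model but is chosen before $\Psi$. The operators that we construct are orthogonal projections with a one-dimensional kernel, so the upper bound in (1) holds with $a=1$.

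### 3.1 Unions of Lines

**Theorem 3** *For every $\ell\ge1$ there is a model $\Sigma$ consisting of $N=2^\ell$ lines with the following property. For every convex $R$ there is an orthogonal projection $\Psi$ from which $R$ does not recover $\Sigma$, although*

$$
\|\Psi z\|^2\ge\Big(1-\fra{2t}{\log_2N}\Big)\|z\|^2\qquad\text{for all }t\ge1,\ z\in\Sigma_t .
$$

Thus, for a fixed ratio $a/b>1$, the order in Theorem 1 is optimal up to a constant in the range $d=O(\log N)$.

### 3.2 Coherent Dictionaries

A dictionary is a linear map $D$ from $\mathbb R^M$ onto $\mathcal H$. A vector is *$t$-sparse in $D$* if it equals $Dx$ for some $x$ with at most $t$ nonzero entries. If $\Sigma$ is the set of $s$-sparse vectors, then $\Sigma_t$ is the set of $ts$-sparse vectors. So Theorem 1 asks for restricted isometry on about $s^2\log M$ atoms. The square is necessary.

**Theorem 4** *Fix an integer $u\ge2$. For infinitely many $s$ there is a dictionary $D$ with $s<M\le\exp(s^{1/(u-1)})$ atoms and the following property. For every convex $R$ there is an orthogonal projection $\Psi$ from which $R$ does not recover the set of $s$-sparse vectors, although*

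$$
\|\Psi z\|^2\ge\Big(1-\frac{t\,(\log s)^{2u^2}}{s^2\log M}\Big)\|z\|^2
$$

*for all $t\ge1$ and all $z$ that are $t$-sparse in $D$.*

Both theorems come from the same obstruction. The model contains the vertices of a box whose sides have very different lengths. A convex function is maximal at one vertex, so a whole orthant consists of descent directions there. The diagonal of this orthant is almost orthogonal to all sparse vectors. For Theorem 4, the vertices are encoded so that gaining each further side of the box costs about $s$ atoms.

### 3.3 Sums of Hilbertian Norms

The inner iteration of [19] handles penalties $J(f)=\sum_k\|\mathcal J_kf\|$, where the sum is finite and the $\mathcal J_k$ are linear maps into Hilbert spaces. Theorem 1 is false within this class.

**Proposition 3** *For even $n$ and $N=100n^2$, there is a model $\Sigma\subset\mathbb R^n$ consisting of at most $N$ lines with the following property. For every nonzero sum of Hilbertian norms $J$ there is an orthogonal projection $\Psi$ from which $J$ does not recover $\Sigma$, although*

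$$
\|\Psi z\|^2\ge\Big(1-\frac{36\,t\log N}{n}\Big)\|z\|^2\qquad\text{for all }t\ge1,\ z\in\Sigma_t .
$$

For this model, sums of Hilbertian norms need order at least a constant times $\sqrt N/\log N$, while order $O(\log N)$ suffices for the norm of Theorem 1.

## 4 Examples

We specialize Theorem 1 to three situations.

### 4.1 Sparsity in an arbitrary dictionary

Following [7], we say that $\Psi$ has the D-RIP of order $t$ with constant $\delta$ if $\big|\|\Psi z\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $z$ that are $t$-sparse in $D$. Take $d=s$ and $N=\binom Ms$, so that $d+\log 2N\le3s\log(eM/s)$. Choosing $\varepsilon$ with $(1+\varepsilon)^2\delta<1$ gives the following.

**Corollary 1** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds. For every dictionary with $M$ atoms and every $1\le s\le M$, there is a norm for which the three conclusions of Theorem 1 hold for all $s$-sparse signals, whenever $\Psi$ has the D-RIP of order $C_\delta s^2\log(eM/s)$ with constant $\delta$.*

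No assumption on coherence, frame bounds or analysis coefficients is needed. By Theorem 4, the order cannot be lowered in general by more than a power of $\log s$.

### 4.2 Correlated groups and multiple kernels

Let $\mathcal H$ be spanned by subspaces $\mathcal H_1,\dots,\mathcal H_M$ of dimension at most $q$. These may be groups of features or the spaces of finite rank kernels, and they may overlap or be almost parallel. Let $\Sigma$ consist of the sums of vectors from at most $s$ of them. Theorem 1 applies with $d=sq$ and $N=\binom Ms$. For fixed $a/b$, it requires (1) on sums of $O\big(s^2(q+\log(eM/s))\big)$ groups.

### 4.3 Random measurements

**Corollary 2** *Let $\Sigma$ and $J$ be as in Theorem 1, with $\varepsilon=2/5$. Let $\Psi$ have $m\ge C(d+\log2N)^2$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $1-2e^{-cm}$, the conclusions of Theorem 1 hold with $\rho\le1/2$, simultaneously for all $\theta\in\Sigma$ and all $\eta$. Here $C,c>0$ are absolute constants.*

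Indeed, $\Sigma_{2r}$ is a union of at most $N^{2r}$ subspaces of dimension at most $2rd$. On each of them the singular values of $\Psi$ lie in $[0.9,1.1]$, except with probability $2\exp\big(-(0.1\sqrt m-\sqrt{2rd})^2/2\big)$ [11]. A union bound gives the claim.

## 5 Conclusions

The framework of one-homogeneous penalties and iterative projections covers every finite union of subspaces. With a suitable penalty, restricted eigenvalues take over the role of the strictly convex perturbation in [19]. The price of convexity is a higher order of restricted isometry. In the worst case it is a factor of order $\log N$ when $d=O(\log N)$, and for coherent dictionaries it makes the order quadratic in the sparsity.

Three questions remain open. We do not know whether the term $d$ in the order $r$ can be removed. Our lower bounds concern the order of the isometry condition, and do not show that the number of Gaussian measurements in Corollary 2 is optimal. Finally, Theorem 1 bounds the number of iterations only, and it would be useful to identify the models for which the projection can be computed efficiently.

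## A Proofs

We begin with the analysis of the algorithm.

**Proof 1 (Proposition 1)** Dividing $\Psi,y,\eta$ by $\sqrt\sigma$ and $\tau$ by $\sigma$, we may assume $\sigma=1$. Write $|\cdot|=\|\cdot\|_{(r)}$, $\delta=(a-b)/(a+b)$ and $\nu=\|\Psi^T\eta\|^*_{(r)}$, so that $\nu\le(1-\rho)\tau/2$.

If $z,z'\in\Sigma_r$ are unit vectors, then $z\pm z'\in\Sigma_{2r}$, and polarization gives $\langle(I-\Psi^T\Psi)z,z'\rangle\le\delta$. By bilinearity,

$$
\langle(I-\Psi^T\Psi)z,z'\rangle\le\delta\,|z|\,|z'|\qquad\text{for all }z,z'\in\mathcal H. \tag{4}
$$

In particular $\|z\|\le\|\Psi z\|+\sqrt\delta\,|z|$. Inserting this in (2) yields

$$
(1-\sqrt\rho)\,|z|\le(1+\varepsilon)\|\Psi z\|+J(\theta+z)-J(\theta). \tag{5}
$$

Taking $z\ne0$ in the kernel of $\Psi$ proves the first claim.

For the second claim, let $h=f^*-\theta$. Optimality means that $\Psi^T(\eta-\Psi h)\in\tau\partial J(\theta+h)$. Hence

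$$
\tau\big(J(\theta+h)-J(\theta)\big)\le\nu|h|-\|\Psi h\|^2 .
$$

Combining this with (5) and the bound on $\nu$, we get

$$
\frac\tau2(1-\sqrt\rho)^2|h|\le(1+\varepsilon)\tau\|\Psi h\|-\|\Psi h\|^2\le\frac{(1+\varepsilon)^2\tau^2}4 .
$$

The claim follows because $(1+\varepsilon)^2\le2$.

For the third claim, let $h^p=f^p-\theta$ and $\tau_0=\tau+2B$. We show by induction that $|h^p|\le(1+\varepsilon)^2\tau_p/2$, which suffices. For $p=0$ this holds because $|\theta|=\|\theta\|\le B$.

For $p\geq 1$ we have $f^p=(I-\pi_{\tau_pK})(\theta+u)$, where $u=(I-\Psi^T\Psi)h^{p-1}+\Psi^T\eta$. By (4),

$$
\|u\|^*_{(r)}\le\delta|h^{p-1}|+\nu\le\frac{\rho\tau_{p-1}+(1-\rho)\tau}2=\frac{\tau_p}2 .
$$

If $\tau_p=0$, then $u=h^p=0$. Otherwise $u-h^p\in\tau_p\partial J(\theta+h^p)$ gives

$$
\tau_p\big(J(\theta+h^p)-J(\theta)\big)\le\frac{\tau_p}2|h^p|-\|h^p\|^2 .
$$

By (2), we conclude that $\frac{\tau_p}2|h^p|\le(1+\varepsilon)\tau_p\|h^p\|-\|h^p\|^2\le(1+\varepsilon)^2\tau_p^2/4$. ∎

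Theorem 2 needs two lemmas. The first compares a ridge projection with projections onto few vectors. It is a truncated form of an identity from determinantal sampling [15].

**Lemma 1** *Let $Q=\sum_{i=1}^qv_iv_i^T$ and $W=\operatorname{tr}Q(I+Q)^{-1}$. Let $P_S$ be the orthogonal projection onto the span of $\{v_i:i\in S\}$. For every integer $t\ge1$ and every $u\in\mathcal H$,*

$$
\max_{|S|\le t}\|P_Su\|^2\ge\Big(1-\frac Wt\Big)\,u^TQ(I+Q)^{-1}u .
$$

**Proof 2 (Lemma 1)** Let $G_S\ge0$ be the Gram determinant of $(v_i)_{i\in S}$, with $G_\emptyset=1$. For $x>0$, the Cauchy–Binet formula gives

$$
\det(I+xQ)=\sum_Sx^{|S|}G_S,\qquad
\det(I+xQ+uu^T)=\sum_Sx^{|S|}G_S\big(1+\|u\|^2-\|P_Su\|^2\big).
$$

The second determinant also equals $\det(I+xQ)\big(1+u^T(I+xQ)^{-1}u\big)$. Let $\lambda_j$ be the eigenvalues of $Q$, and let $u_j$ be the coordinates of $u$ in an orthonormal eigenbasis. Comparing the two expressions,

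$$
\sum_Sx^{|S|}G_S\|P_Su\|^2=\sum_ju_j^2\,x\lambda_j\prod_{l\ne j}(1+x\lambda_l).
$$

Add the coefficients of $x^0,\dots,x^t$ on both sides, and divide by $\det(I+Q)=\sum_SG_S$. The left side becomes at most $\max_{|S|\le t}\|P_Su\|^2$. The right side becomes

$$
\sum_ju_j^2\,\frac{\lambda_j}{1+\lambda_j}\,\mathbb P(Z_j\le t-1),
$$

where $Z_j$ is a sum of independent Bernoulli variables with means $\lambda_l/(1+\lambda_l)$, $l\ne j$. Since $\mathbb EZ_j\le W$, Markov's inequality concludes the proof. ∎

The second lemma shows that a set close to a Gaussian vector forces the regularized Lewis weights to be small. We write $h_C$ for the support function of $C$.

**Lemma 2** *Let $C$ be compact and convex, with $\mathbb E\operatorname{dist}^2(\xi,C)\le k$. Let $v_1,\dots,v_q$ be nonzero vectors and set*

$$
\Delta=\sum_ih_C(v_i)+\sqrt k\,\Big\|\sum_iv_i\Big\| .
$$

*Then $\Delta\ge0$. If $L\ge\max\{k,\Delta\}$, there are weights $w_i>0$ such that $Q=\sum_iv_iv_i^T/w_i$ satisfies*

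$$
\sum_iw_i=\operatorname{tr}Q(I+Q)^{-1}\le17L .
$$

**Proof 3 (Lemma 2)** The function $w\mapsto\sum_iw_i+\log\det(I+\sum_iv_iv_i^T/w_i)$ tends to infinity when some $w_i$ tends to $0$ or to $\infty$. It therefore has a minimizer, at which

$$
w_i^2=v_i^T(I+Q)^{-1}v_i . \tag{6}
$$

It follows that $W:=\sum_iw_i=\operatorname{tr}Q(I+Q)^{-1}$. We bound $W$ by estimating one expectation in two ways.

Let $x=x(\xi)$ minimize

$$
\|\xi-x\|^2+2\sum_iw_i\log\cosh\big(\langle v_i,x\rangle/w_i\big).
$$

Put $t_i=\langle v_i,x\rangle/w_i$ and $\zeta=\xi-x$. By optimality, $\zeta=\sum_i\tanh(t_i)\,v_i$. Since $2\log\cosh t\le t^2$, the minimum value is at most

$$
\min_{x'}\big(\|\xi-x'\|^2+x'^TQx'\big)=\xi^TQ(I+Q)^{-1}\xi .
$$

Taking expectations,

$$
\mathbb E\|\zeta\|^2+2\,\mathbb E\sum_iw_i\log\cosh t_i\le W . \tag{7}
$$

*Lower estimate.* The map $\xi\mapsto\zeta$ is smooth and bounded. Its Jacobian is $Q'(I+Q')^{-1}$, where $Q'=\sum_i\cosh^{-2}(t_i)\,v_iv_i^T/w_i\preceq Q$. By (6),

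$$
\operatorname{div}\zeta\ge\operatorname{tr}Q'(I+Q)^{-1}=\sum_iw_i\,e^{-2\log\cosh t_i}.
$$

Gaussian integration by parts, Jensen's inequality and (7) give

$$
\mathbb E\langle\xi,\zeta\rangle=\mathbb E\operatorname{div}\zeta\ge W/e .
$$

*Upper estimate.* Let $g=\mathbb E\,\pi_C(\xi)$ and $\chi=\pi_C(\xi)-g$. The vector $\xi-\pi_C(\xi)$ has mean $-g$ and second moment at most $k$. Hence $\|g\|^2\le k$ and $\mathbb E\|\xi-\chi\|^2\le k$. The variable $\langle\chi,v_i\rangle$ is centered and is at most $h_C(v_i)-\langle g,v_i\rangle$. Therefore

$$
\sum_i\mathbb E|\langle\chi,v_i\rangle|\le2\sum_i\big(h_C(v_i)-\langle g,v_i\rangle\big)\le2\Delta .
$$

In particular $\Delta\ge0$. Using $|\tanh|\le1$ and (7),

$$
\mathbb E\langle\xi,\zeta\rangle=\mathbb E\langle\xi-\chi,\zeta\rangle+\mathbb E\langle\chi,\zeta\rangle\le\sqrt{LW}+2L .
$$

The two estimates give $\sqrt{W/L}\le(e+\sqrt{e^2+8e})/2<\sqrt{17}$. ∎

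**Proof 4 (Theorem 2)** Let $\hat J$ be the infimum in (3). It is finite because $\Sigma$ spans $\mathcal H$. It is even, sublinear and at least $J_0$, so it is a norm, and it equals $J_0$ on $\Sigma$.

Fix $\theta\in\Sigma$, $z\ne0$, and a decomposition $\theta+z=\sum_{i=1}^qf_i$ with $f_i\in\Sigma$ and $q\ge1$. Let $C=\partial J_0(\theta)$ and $z_i=f_i-\theta/q$, so that $z=\sum_iz_i$. Every $g\in C$ satisfies $\langle g,\theta\rangle=J_0(\theta)$ and $\langle g,f_i\rangle\le J_0(f_i)$. Thus

$$
0\le\sum_ih_C(z_i)+\sqrt k\|z\|\le\sum_iJ_0(f_i)-J_0(\theta)+\sqrt k\|z\|=:\Delta_0 ,
$$

where the first inequality comes from Lemma 2.

Take any $\Delta_1>\Delta_0$, and set $L=68k/\varepsilon^2$ and $\gamma=L/\Delta_1$. Apply Lemma 2 to the nonzero vectors among $v_i=\gamma z_i$. We obtain weights $w_i$ with sum $W\le17L$, and the corresponding matrix $Q$. Since $r-1\ge2312k/\varepsilon^3$, we have $W/(r-1)\le\varepsilon/2$.

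Let $\|u\|^*_{(r)}\le1$. The span of any $r-1$ of the $v_i$ lies in $\Sigma_r$, so the projection of $u$ onto it has length at most $1$. Set $x=(I+Q)^{-1}u$. Lemma 1, applied to the vectors $v_i/\sqrt{w_i}$, gives

$$
\|u-x\|^2+x^TQx=u^TQ(I+Q)^{-1}u\le c^2,\qquad c:=(1-\varepsilon/2)^{-1/2}.
$$

By the Cauchy–Schwarz inequality,

$$
\gamma\langle u,z\rangle=\gamma\langle u-x,z\rangle+\sum_i\langle x,v_i\rangle\le c\gamma\|z\|+(x^TQx)^{1/2}W^{1/2}\le c\big(\gamma\|z\|+\sqrt{17L}\big).
$$

Now $\sqrt{17L}/\gamma=\varepsilon\Delta_1/(2\sqrt k)$. Take the supremum over $u$, let $\Delta_1$ decrease to $\Delta_0$, and take the infimum over decompositions. This gives

$$
\|z\|_{(r)}\le c\Big(1+\frac\varepsilon2\Big)\|z\|+\frac{c\,\varepsilon}{2\sqrt k}\big(\hat J(\theta+z)-\hat J(\theta)\big).
$$

Finally, $c(1+\varepsilon/2)\le1+\varepsilon$ is equivalent to $\varepsilon+2\varepsilon^2\le2$, which holds. ∎

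For Proposition 2 we use the following consequence of Talagrand's inequality [20]. If a closed subset $A$ of a Euclidean space has standard Gaussian measure $\gamma(A)>0$, then

$$
\int\operatorname{dist}^2(x,A)\,d\gamma(x)\le2\log\frac1{\gamma(A)} . \tag{8}
$$

**Proof 5 (Proposition 2)** Let $\mathcal B$ be the centered closed ball of radius $\sqrt{2n}$, so that $\gamma(\mathcal B)\ge1/2$. Let $\mathcal R$ be the set of convex $\sqrt{2n}$-Lipschitz functions vanishing at $0$. It is convex, and compact for locally uniform convergence.

The map $R\mapsto\mathcal D(R,\theta)$ is convex, because convex combinations of subgradients are subgradients of the corresponding combination. It is lower semicontinuous by Fatou's lemma, because limits of subgradients are subgradients of the limit. Put $k_0=3d+4\log2N$.

*Step 1: a bound on average.* Let $\theta_1,\dots,\theta_q\in\Sigma$ be distinct, and let $\mu_i>0$ sum to one. We find $R\in\mathcal R$ with $\sum_i\mu_i\mathcal D(R,\theta_i)\le k_0$.

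As in semi-discrete optimal transport [3], let $H_c(x)=\max_i(\langle x,\theta_i\rangle-c_i)$, and minimize

$$
c\mapsto\frac1{\gamma(\mathcal B)}\int_{\mathcal B}H_c\,d\gamma+\sum_i\mu_ic_i .
$$

This function is differentiable, invariant under adding a common constant to the $c_i$, and coercive modulo such constants. At a minimizer, the cells $C_i=\{x\in\mathcal B:H_c(x)=\langle x,\theta_i\rangle-c_i\}$ satisfy $\gamma(C_i)=\mu_i\gamma(\mathcal B)$.

Let $R(f)=\max_{x\in\mathcal B}(\langle x,f\rangle-H_c(x))$. Then $R(\theta_i)=c_i$ and $C_i\subset\partial R(\theta_i)$. After subtracting a constant, $R\in\mathcal R$.

Assign each $\theta_i$ to one of the $N$ subspaces containing it. Fix a subspace $V$ that receives total mass $\mu_V>0$, and let $U$ be the union of the cells assigned to it. Then $\gamma(U)\ge\mu_V/2$. For $v\in V$, let $U_v=\{v'\in V^\perp:v+v'\in U\}$, and let $\psi(v)$ be the Gaussian measure of $U_v$ in $V^\perp$.

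Among the indices assigned to $V$, the values $\langle v+v',\theta_i\rangle-c_i$ do not depend on $v'$. For almost every $v$ they have a unique maximizer $i(v)$, and then $v+U_v\subset C_{i(v)}$. If $\psi(v)>0$, splitting $\xi$ along $V\oplus V^\perp$ and using (8) gives

$$
\mathcal D(R,\theta_{i(v)})\le d+\|v\|^2+2\log\frac1{\psi(v)}\le d+4\log\frac{e^{\|v\|^2/4}}{\psi(v)} .
$$

Draw $v$ with density $\psi/\gamma(U)$ with respect to the Gaussian measure on $V$. Then $i(v)=i$ with probability $\mu_i/\mu_V$. By Jensen's inequality, the expectation of the last logarithm is at most $\log(2^{d/2}/\gamma(U))$. Summing over the subspaces,

$$
\sum_i\mu_i\mathcal D(R,\theta_i)\le(1+2\log2)d+4\sum_V\mu_V\log\frac2{\mu_V}\le k_0 .
$$

*Step 2: a bound at every point.* Let $\Theta\subset\Sigma$ be finite. The set of vectors in $\mathbb R^\Theta$ that dominate $(\mathcal D(R,\theta))_{\theta\in\Theta}$ for some $R\in\mathcal R$ is closed, convex and upward closed. It contains $(k_0,\dots,k_0)$. Otherwise a strictly separating functional, which must be nonnegative, would contradict Step 1.

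By compactness of $\mathcal R$, the set

$$
\mathcal R^*=\{R\in\mathcal R:\mathcal D(R,\theta)\le k_0\ \text{for all }\theta\in\Sigma\}
$$

is therefore nonempty. It is also closed and convex.

*Step 3: homogeneity.* Since $\Sigma$ is closed under scaling and $\xi$ is symmetric, $\mathcal R^*$ is invariant under $R\mapsto R(\lambda\,\cdot)/|\lambda|$ for $\lambda\ne0$. Letting $\lambda\downarrow0$ gives a one-homogeneous element of $\mathcal R^*$. Averaging it with its reflection gives a seminorm in $\mathcal R^*$.

Adding $\alpha\|\cdot\|$ with $\alpha>0$ produces a norm with $\mathcal D\le(\sqrt{k_0}+\alpha)^2$ on $\Sigma$. Since $d\ge1$, this is at most $4(d+\log2N)$ for small $\alpha$. ∎

We turn to the lower bounds. Operators of the form $I-\omega\omega^T$ are also used in [22] to derive necessary conditions for recovery.

**Lemma 3** *Let $A$ be a linear map from $\mathbb R^M$ to a Euclidean space, and let $\phi_0,\dots,\phi_\ell$ be linear functionals on $\mathbb R^M$. Let $s\geq 1$ be an integer and $c>0$. Assume the following.*

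*(i) For each $\beta\in\{\pm1\}^\ell$ there is $x$ with at most $s$ nonzero entries such that $Ax=0$, $\phi_0(x)=1$ and $\phi_j(x)=\beta_j$ for $j\ge1$.*

*(ii) $\dim(\ker A\cap\mathbb R^T)\le c|T|/s$ for every set $T$ of at most $s\ell$ coordinates.*

*Then there is a dictionary $D$ with $M$ atoms and the following property. For every convex $R$ there is an orthogonal projection $\Psi$ from which $R$ does not recover the set of $s$-sparse vectors, although $\|\Psi z\|^2\ge\big(1-\frac{(c+1)t}{s\ell}\big)\|z\|^2$ for all $t\ge1$ and all $z$ that are $t$-sparse in $D$.*

**Proof 6 (Lemma 3)** For $\lambda>0$ define

$$
D_\lambda x=\big(Ax,\ \lambda\phi_0(x),\ \lambda^2\phi_1(x),\ \dots,\ \lambda^{\ell+1}\phi_\ell(x)\big).
$$

Let $e_0,\dots,e_\ell$ be the unit vectors of the last $\ell+1$ coordinates, and let $\omega_\beta=\ell^{-1/2}\sum_{j\ge1}\beta_je_j$.

Fix a nonempty $T$ with $|T|\le s\ell$. Choose vectors $x_i\in\mathbb R^T$ whose images under $A$ form a basis of $A\mathbb R^T$. Choose also vectors $x_i'\in\ker A\cap\mathbb R^T$ whose images under $\phi=(\phi_0,\dots,\phi_\ell)$ form an echelon basis of $\phi(\ker A\cap\mathbb R^T)$. Thus the first nonzero entries of these images equal $1$ and occur in distinct positions $j(i)$.

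The space $D_\lambda\mathbb R^T$ is spanned by the vectors $D_\lambda x_i$ and $\lambda^{-j(i)-1}D_\lambda x_i'$. As $\lambda\to0$, they converge to the linearly independent vectors $(Ax_i,0)$ and $e_{j(i)}$. Hence the orthogonal projection $P_{T,\lambda}$ onto $D_\lambda\mathbb R^T$ converges, and (ii) gives

$$
\lim_{\lambda\to0}\|P_{T,\lambda}\omega_\beta\|^2\le\frac{c|T|}{s\ell}.
$$

There are finitely many $T$ and $\beta$. We can therefore fix $\lambda$ so that $\|P_{T,\lambda}\omega_\beta\|^2\le(c+1)|T|/(s\ell)$ for all of them. Let $D=D_\lambda$, and let $\mathcal H$ be its range, which contains every $e_j$ by (i). Each operator $I-\omega_\beta\omega_\beta^T$ then satisfies the stated lower bound for $t\le s\ell$. For larger $t$ the bound is trivial.

By (i), the points $\theta_\beta=\lambda e_0+\sum_{j\ge1}\lambda^{j+1}\beta_je_j$ are $s$-sparse in $D$. They are the vertices of a box. Given $R$, choose $\beta$ maximizing $R(\theta_\beta)$, and take $\Psi=I-\omega_\beta\omega_\beta^T$. For small $\alpha>0$, the point $\theta_\beta-\alpha\omega_\beta$ lies in the box, so $R(\theta_\beta-\alpha\omega_\beta)\le R(\theta_\beta)$. It has the same image under $\Psi$ as $\theta_\beta$, so recovery fails. ∎

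**Proof 7 (Theorem 3)** Apply Lemma 3 with $s=c=1$, $A=0$, and $M=2^\ell$ coordinates indexed by $\beta\in\{\pm1\}^\ell$. Take $\phi_0(x)=\sum_\beta x_\beta$ and $\phi_j(x)=\sum_\beta\beta_jx_\beta$. ∎

Theorem 4 uses the following result, which is the case $h=2$ of [12, Theorem 3.3].

**Theorem (Guruswami, Umans and Vadhan)** *Let $q=2^\kappa$, let $E\in\mathbb F_q[Y]$ be irreducible of degree $n_0$, and let $U$ be the space of polynomials of degree less than $n_0$. For $y\in\mathbb F_q$, define $\Gamma_y:U\to Z:=\mathbb F_q^{m_0}$ by*

$$
\Gamma_yf=\big((f^{2^j}\bmod E)(y)\big)_{j=0}^{m_0-1}.
$$

*Then every $S\subset U$ with $|S|\le2^{m_0}$ satisfies $\sum_y|\Gamma_yS|\ge\big(q-(n_0-1)m_0\big)|S|$.*

The maps $\Gamma_y$ are linear over $\mathbb F_2$, because squaring is additive. We need a version of this bound for tuples.

**Lemma 4** *Let $\Gamma_y$ act coordinatewise on $U^v$. Every $S\subset U^v$ with $|S|\le2^{m_0}$ satisfies*

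$$
\sum_y\big(|S|-|\Gamma_yS|\big)\le v\,n_0m_0|S| .
$$

**Proof 8 (Lemma 4)** Consider the tree of prefixes of the elements of $S$. The weight of a node is the number of elements below it. The children of a node are labelled by distinct elements of $U$, and we order them by nonincreasing weight. Call a child *$y$-bad* if its label has the same image under $\Gamma_y$ as the label of an earlier sibling.

By the expansion bound, the number of $y$-bad children among the first $j$, summed over $y$, is at most $n_0m_0j$. Summing by parts, the weight of the $y$-bad children, summed over $y$, is at most $n_0m_0$ times the weight of the parent. Each of the $v$ levels has total weight $|S|$. So the number of elements whose path contains a $y$-bad node, summed over $y$, is at most $vn_0m_0|S|$.

The remaining elements have distinct images under $\Gamma_y$, as one sees at the first coordinate where two of them differ. ∎

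The next construction imposes consistency of marginals on the lines of a tensor product code. It is in the spirit of the reductions in [2] and of the product tests in [5].

**Proof 9 (Theorem 4)** *Parameters.* For large $\kappa$, set

$$
q=2^\kappa,\qquad m_0=2u\kappa,\qquad v=(m_0\kappa)^{u-1},\qquad n_0=\Big\lfloor\frac q{16\,u\,m_0v}\Big\rfloor,
$$

$$
s=uq^{u-1},\qquad \ell=(n_0\kappa)^u .
$$

Then $s\ell\le q^{2u}=2^{m_0}$. All tensor products below are over $\mathbb F_2$. Over this field, $U$ has dimension $n_0\kappa$ and $Z$ has dimension $m_0\kappa$.

*The map $A$.* The grid $\mathbb F_q^u$ has $s$ axis-parallel lines. To a line $\Lambda$ in direction $i$ we attach the alphabet

$$
\mathcal A_\Lambda=Z^{\otimes(i-1)}\otimes U\otimes Z^{\otimes(u-i)}\cong U^v .
$$

For $y\in\Lambda$, let $\Gamma_{\Lambda,y}:\mathcal A_\Lambda\to Z^{\otimes u}$ apply $\Gamma_{y_i}$ to the $i$-th factor. The coordinates of $\mathbb R^M$ are the pairs $(\Lambda,\alpha)$ with $\alpha\in\mathcal A_\Lambda$, so $M=s\,2^{n_0\kappa v}$. For $x\in\mathbb R^M$, define the marginals

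$$
x_{\Lambda,y}(z)=\sum_{\alpha:\ \Gamma_{\Lambda,y}\alpha=z}x(\Lambda,\alpha),\qquad z\in Z^{\otimes u}.
$$

Let $Ax$ list the differences $x_{\Lambda,y}-x_{\Lambda',y}$, over all points $y$ and all lines $\Lambda,\Lambda'$ through $y$. For $x\in\ker A$ we write $x_y$ for the common marginal at $y$. We check the assumptions of Lemma 3 with $c=4$.

*Assumption (i).* For $g\in U^{\otimes u}$ and a line $\Lambda$ in direction $i$, let $g_\Lambda\in\mathcal A_\Lambda$ be obtained by applying $\Gamma_{y_j}$ to each factor $j\ne i$, where the $y_j$ are the fixed coordinates of $\Lambda$. Then $\Gamma_{\Lambda,y}g_\Lambda=(\Gamma_{y_1}\otimes\dots\otimes\Gamma_{y_u})g$ does not depend on $\Lambda$. So the indicator $x^g$ of the $s$ pairs $(\Lambda,g_\Lambda)$ lies in $\ker A$.

The expansion bound for two-element sets shows that $f\mapsto(\Gamma_yf)_y$ is injective. Hence its $u$-th tensor power is injective, and so is the linear map $g\mapsto(g_\Lambda)_\Lambda$. We can therefore select $\ell$ binary coordinates of $(g_\Lambda)_\Lambda$ that define a bijection $U^{\otimes u}\to\mathbb F_2^\ell$. Let the $j$-th of them be the coordinate $\alpha\mapsto\alpha_{(j)}$ on the line $\Lambda_j$, and put

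$$
\phi_0(x)=\sum_\alpha x(\Lambda_1,\alpha),\qquad\phi_j(x)=\sum_\alpha(-1)^{\alpha_{(j)}}x(\Lambda_j,\alpha).
$$

The vectors $x^g$ then verify (i).

*Assumption (ii).* Let $|T|\le s\ell$, and let $X$ be any subspace of $\ker A\cap\mathbb R^T$. Let $S_\Lambda$ be the set of $\alpha$ such that $x(\Lambda,\alpha)$ does not vanish identically on $X$. Let $S_y$ be the set of $z$ such that $x_y(z)$ does not vanish identically on $X$. Put $w(X)=\sum_y|S_y|$. Since $S_y\subset\Gamma_{\Lambda,y}S_\Lambda$ for $y\in\Lambda$, we have

$$
w(X)\le q\sum_{\Lambda\text{ in direction }i}|S_\Lambda|\qquad\text{for each }i. \tag{9}
$$

Averaging over $i$ gives $w(X)\le q|T|/u$.

Call $\alpha\in S_\Lambda$ *isolated at* $y\in\Lambda$ if no other element of $S_\Lambda$ has the same image under $\Gamma_{\Lambda,y}$. In that case

$$
x_y(\Gamma_{\Lambda,y}\alpha)=x(\Lambda,\alpha)\qquad\text{for all }x\in X, \tag{10}
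$$

and in particular $\Gamma_{\Lambda,y}\alpha\in S_y$. At least $2|\Gamma_{\Lambda,y}S_\Lambda|-|S_\Lambda|$ elements are isolated at $y$. Let $n_{\Lambda,\alpha}$ be the number of points at which $\alpha$ is isolated. Lemma 4 gives

$$
\sum_{\alpha\in S_\Lambda}n_{\Lambda,\alpha}\ge(q-2vn_0m_0)|S_\Lambda|\ge\Big(1-\frac1{8u}\Big)q|S_\Lambda| . \tag{11}
$$

By (10) and (11), $w(X)=0$ implies $X=\{0\}$. We claim that, if $w(X)>0$, there is a subspace $X'\subset X$ with

$$
\dim X-\dim X'\le2w(X)/q^u,\qquad w(X')\le w(X)/2 . \tag{12}
$$

Iterating (12) gives $\dim X\le4w(X)/q^u\le4|T|/s$, which is (ii).

To prove the claim, consider

$$
\Omega=\{(y,z,y'):\ y,y'\in\mathbb F_q^u,\ z\in S_y\},\qquad|\Omega|=q^uw(X).
$$

For each $i$ we define a partial map $\iota_i$ on $\Omega$. Given $(y,z,y')$, exchange the $i$-th coordinates of $y$ and $y'$ to obtain $\tilde y$ and $\tilde y'$. Let $\Lambda$ be the line in direction $i$ through $y$ and $\tilde y$. If some $\alpha\in S_\Lambda$ with $\Gamma_{\Lambda,y}\alpha=z$ is isolated at both $y$ and $\tilde y$, then it is unique, and we set

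$$
\iota_i(y,z,y')=(\tilde y,\ \Gamma_{\Lambda,\tilde y}\alpha,\ \tilde y').
$$

This map is an involution on its domain, hence injective. By the Cauchy–Schwarz inequality, (11) and (9), its domain has cardinality

$$
q^{u-1}\sum_{\Lambda\text{ in direction }i}\ \sum_{\alpha\in S_\Lambda}n_{\Lambda,\alpha}^2\ge\Big(1-\frac1{4u}\Big)|\Omega| .
$$

By injectivity, the composition $\iota_u\circ\dots\circ\iota_1$ is defined on at least three quarters of $\Omega$. It sends $(y,z,y')$ to a triple $(y',z',y)$, and (10) shows that $x_y(z)=x_{y'}(z')$ for all $x\in X$.

For at least half of the points $y'$, the composition is defined for at least half of the pairs $(y,z)$. For more than half of the points $y'$, we have $|S_{y'}|\le2w(X)/q^u$. Choose $y'$ with both properties. Then $X'=\{x\in X:x_{y'}=0\}$ satisfies (12).

*Conclusion.* Lemma 3 gives a dictionary with the lower bound $1-5t/(s\ell)$. Since $n_0\kappa v\le q/(32u^2)$, for large $\kappa$ we have $\log M\le q\le s^{1/(u-1)}$. Moreover $n_0\kappa\ge c_uq/\kappa^{2(u-1)}$, and therefore

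$$
\ell\ge c_u'\,\frac{s\log M}{(\log s)^{2u(u-1)}},
$$

with positive constants depending only on $u$. Hence $5/(s\ell)\le(\log s)^{2u^2}/(s^2\log M)$ for all large $\kappa$. ∎

**Proof 10 (Proposition 3)** Let $\Sigma$ be the union of the lines spanned by

$$
\theta_i=\sqrt{2/n}\,\big(\cos(2\pi ij/N),\ \sin(2\pi ij/N)\big)_{j=1}^{n/2},\qquad i=1,\dots,N.
$$

These are unit vectors, and $\sum_i\theta_i\theta_i^T=(N/n)I$. A nonzero trigonometric polynomial of degree at most $n/2$ has at most $n$ zeros in a period. So a nonzero linear map vanishes on at most $n$ of the $\theta_i$.

Let $J=\sum_k\|\mathcal J_k\cdot\|$, and let $J_i$ be the sum of the terms with $\mathcal J_k\theta_i=0$. The directional derivative of $J$ at $\theta_i$ is $z\mapsto\langle g_i,z\rangle+J_i(z)$, where $g_i$ is the gradient of the other terms. Note that $\|g_i\|\ge\langle g_i,\theta_i\rangle=J(\theta_i)$.

In terms of the Frobenius norm, $\mathbb E\|\mathcal J_k\xi\|\le\|\mathcal J_k\|_F$. For $\mathcal J_k\ne0$ we also have

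$$
\sum_i\|\mathcal J_k\theta_i\|\ge\sum_i\frac{\|\mathcal J_k\theta_i\|^2}{\|\mathcal J_k\|_F}=\frac Nn\|\mathcal J_k\|_F .
$$

Hence

$$
\sum_i\mathbb EJ_i(\xi)\le n\sum_k\|\mathcal J_k\|_F\le\frac1{100}\sum_iJ(\theta_i).
$$

So there is an index $i$ with $g_i\ne0$ and $\mathbb EJ_i(\xi)\le\|g_i\|/100$. Consider the following four events.

- $J_i(\xi)\ge\|g_i\|/10$. This has probability at most $0.1$.
- $|\langle g_i,\xi\rangle|\le\|g_i\|/10$. This has probability at most $0.08$.
- $\|\xi\|^2\le n/4$. This has probability at most $(e^{3/4}/4)^{n/2}\le0.53$.
- For some $t\geq 1$, the projection of $\xi$ onto the span of $t$ of the $\theta_j$ is longer than $\sqrt t+2\sqrt{t\log N}$. By Gaussian concentration, this has probability at most $\sum_{t\ge1}N^tN^{-2t}\le0.01$.

Choose $\xi$ outside all four events, and let $\Psi$ be the orthogonal projection onto $\xi^\perp$. Avoiding the last two events gives the stated lower bound on $\Sigma_t$. Avoiding the first two makes the directional derivative of $J$ at $\theta_i$ negative along $\xi$ or $-\xi$, so recovery fails. ∎
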